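# Memory Spectra of Nash Equilibria in Finite-Horizon Concurrent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure Nash equilibria of iterated games with DFA goals can be found by safety games and a lasso test, which takes polynomial space in general and polynomial time for two agents. We show that this analysis cannot be extended to agents with bounded memory. The *memory spectrum* of a game is the set of numbers $m$ for which a pure equilibrium exists when strategies and deviations alike are deterministic controllers with at most $m$ states.

There is an absolute constant $\varepsilon>0$ such that every set of positive integers decidable by an existential-universal machine in time $O(m^\varepsilon)$ is the spectrum of a two-agent game. Conversely, every spectrum is decidable by such a machine in time polynomial in $m$. This characterizes spectra up to polynomial rescaling. It follows that equilibrium existence for a bound given in binary is $\mathrm{NEXP}^{\mathrm{NP}}$-complete for one fixed game, and that existence for all large bounds is undecidable when the game is the input.

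## 1 Introduction

Equilibrium analysis tells the designer of a multiagent system which behaviors are stable when each component pursues its own goal. *Iterated Boolean games* (iBGs) [6] are a standard setting for it. The agents choose actions concurrently in every round, and each wants the resulting trace to have a temporal property. Goals that are completed in finitely many rounds were studied in [7].

Rajasekaran and Vardi [14] represent such goals by deterministic finite automata (DFAs). Their planner names a set $W$ of good agents and asks for a Nash equilibrium in which exactly these agents succeed, called a $W$-NE. They prove this problem PSPACE-complete by combining one safety game per bad agent with a lasso test. They list the extraction of finite-state controllers as a next step.

Once the good agents run on controllers with $m$ states, it is natural to hold the bad agents to the same bound. This model of bounded rationality goes back to Neyman [10]. For repeated games, its limiting behavior as the bounds grow has been studied in depth [1, 11, 13]. On the algorithmic side, finding a best response with a given number of states is NP-hard [12], and Bose, Ibsen-Jensen and Totzke [2] study approximate equilibria among bounded-memory strategies. The closest result to ours is that of Kupferman, Lustig, Vardi and Yannakakis [9]. They show that synthesizing a bounded system against bounded environments is $\Sigma_2^p$-complete when the bounds are unary and a deterministic specification is part of the input. Finite-memory equilibria with unrestricted deviations are undecidable in stochastic games with 14 players [15]. The games considered here are deterministic, and their unrestricted equilibria are easy to analyze.

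Here we fix the game and ask how the answer depends on $m$. We call the set of bounds that admit an equilibrium the *memory spectrum* of the game. Since the goals are regular, one might expect the answer to settle, for large $m$, on the answer computed in [14]. Half of this is true: a game with a $W$-NE has a bounded one for all large $m$.

Our main result is that the other half fails badly. For an absolute constant $\varepsilon>0$, every set decidable by an existential-universal machine in time $O(m^\varepsilon)$ is exactly the spectrum of a two-agent game (Theorem 5.3). For example, there is a game that has an equilibrium among $m$-state controllers precisely when $m$ is prime. An upper bound of the same form shows that the theorem is optimal up to the exponent. We deduce that the problem is $\mathrm{NEXP}^{\mathrm{NP}}$-complete for one fixed game with $m$ in binary. For an input game, it is undecidable whether an equilibrium exists for some, all, infinitely many, or all large $m$.

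We also determine how far the analysis of [14] does extend, for one good and one bad agent. It is correct for all large $m$ if the bad agent's memory grows faster than linearly in $m$. If that memory is any fixed integer multiple of $m$, all the sets above occur again, up to finitely many exceptions (Theorem 5.7).

The proof starts from Neyman's idea of making an opponent spend its memory on a prescribed play [10, 13]. We use it to leave the good agent's controller without spare states. Any shortcut in that controller then gives the bad agent a deviation it can afford, and this forces the controller to be a two-dimensional computation table. One further deviation lets the bad agent store a truth assignment, which supplies the universal quantifier.

## 2 Background

### 2.1 Concurrent Games and iBGs

We use the model of [14]. A game $G$ has agents $\Omega=\{0,\dots,k-1\}$ with finite action sets $\Sigma_i$, where we allow different agents to use the same action names. In each round the agents act simultaneously and then all observe the resulting *letter* of $\Sigma=\Sigma_0\times\dots\times\Sigma_{k-1}$. A strategy for agent $i$ is a function $\Sigma^*\to\Sigma_i$, and a profile of strategies determines a *trace* in $\Sigma^\omega$.

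The goal of agent $i$ is a DFA $A^i$ over $\Sigma$ that rejects the empty word. Agent $i$ *wins* if $A^i$ accepts a prefix of the trace. We specify goals by their regular languages, and write $n$ for the largest number of states of a goal DFA.

**Definition 2.1 ($W$-NE).** A profile is a $W$-NE if exactly the agents in $W$ win and no other agent can win by changing only its own strategy.

### 2.2 Controllers

**Definition 2.2 (Controller).** A controller for agent $i$ has a finite set of states, an initial state, an action in $\Sigma_i$ for each state, and a deterministic transition function over $\Sigma$. In each round it plays the action of its current state and then reads the letter played.

Any sequence of $\ell$ actions can be played by an $\ell$-state controller that ignores its input and stays in its last state. We call this controller a *chain*.

**Definition 2.3 (Memory Spectrum).** An *$m$-bounded $W$-NE* is a profile of controllers with at most $m$ states each, such that exactly the agents in $W$ win and no other agent can win by switching to a controller with at most $m$ states. The set of all $m\ge1$ for which one exists is $\mathrm{Spec}_W(G)$. The memory spectrum of $G$ is $\mathrm{Spec}(G)=\bigcup_W\mathrm{Spec}_W(G)$.

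Our lower bounds on states use a standard distinguishability argument; compare [4, Proposition 5.1]. Call a nonempty word over $\Sigma$ *rigid for agent $i$* if any two of its letters with the same $i$-component are equal, and the $i$-component of its last letter occurs in no earlier letter.

**Lemma 2.4 (Counting).** *If a trace begins with a word of length $\ell$ that is rigid for agent $i$, then the controller of agent $i$ visits $\ell$ different states in the first $\ell$ rounds.*

*Proof.* Suppose the states in rounds $s<t\le\ell$ are equal. Then agent $i$ plays the same action in both rounds, so the letters are equal, and so are the next states. Repeating this, agent $i$ plays the same action in rounds $\ell-(t-s)$ and $\ell$, which contradicts rigidity. ∎

### 2.3 Alternating Time

An *$\exists\forall$-machine* is an alternating multitape Turing machine [3] that makes all its existential choices before its universal ones. A set $S$ of positive integers is *$\exists\forall$-decidable in time $T(m)$* if such a machine, given $m$ in binary, decides whether $m\in S$ within $T(m)$ steps.

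Time is measured here in the value of $m$. Thus time $O(m^\varepsilon)$ covers every set whose binary encoding is in NP, coNP or $\Sigma_2^p$. The class $\mathrm{NEXP}^{\mathrm{NP}}$ consists of the languages that $\exists\forall$-machines decide in time $2^{\ell^{O(1)}}$ on inputs of length $\ell$.

## 3 Tape Framework

We first express membership in $S$ by the existence of a word of a prescribed length. Section 4 turns these words into controllers.

### 3.1 Tapes and Certificates

We write CNF formulas over variables $x_1,x_2,\dots$ in unary. A literal on $x_i$ is written as $\mathsf q\,\mathsf c^{i-1}$ followed by a *sign*. The sign is $+$ or $-$, except that the last literal of each clause uses $\oplus$ or $\ominus$. The code $\langle\varphi\rangle$ of a formula is the concatenation of the codes of its literals.

Let $\Theta$ consist of these six symbols, four further symbols $\mathsf A,\mathsf B,\mathsf E,\mathsf d$, and a disjoint work alphabet $\Gamma$.

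**Definition 3.1 (Tape).** A tape of *width* $p\ge2$ with *formula* $\varphi$ is a word
$$v=v_1\cdots v_L=\mathsf A\,\mathsf d^{p-1}\,\mathsf B\,\langle\varphi\rangle\,u\,\mathsf E,\qquad u\in\Gamma^*.$$

The tapes form a regular language. The symbols $\mathsf A$, $\mathsf B$ and $\mathsf E$ occur once each, at positions $1$, $p+1$ and $L$.

**Definition 3.2 (Certificate).** Let $R$ be a regular language over $\Theta\times\Theta$. A tape of width $p$ is *$R$-valid* if
$$(v_1,v_{1+p})(v_2,v_{2+p})\cdots(v_{L-p},v_L)\in R.$$
An *$R$-certificate* is an $R$-valid tape whose formula is unsatisfiable.

Intuitively, the tape is cut into rows of length $p$, and $R$ compares each row with the one below it.

### 3.2 Encoding Computations

**Lemma 3.3.** *There is an absolute constant $\varepsilon>0$ such that, for every $S$ that is $\exists\forall$-decidable in time $O(m^\varepsilon)$, there are an alphabet $\Gamma$, a regular language $R$ and a number $m^*$ with the following properties.*

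1. *The formula of an $R$-valid tape of width $p$ uses only $x_1,\dots,x_{p-1}$.*
2. *If there is an $R$-certificate of length $m-5$, then $m\in S$.*
3. *If $m\in S$ and $m\ge m^*$, then there is an $R$-certificate of length $m-5$.*

*These objects are computable from the machine and its time bound.*

*Proof.* Let the machine make binary choices and run in time $T=C\lceil m^\varepsilon\rceil$, where $T$ is at least the length of the input. Let $y\in\{0,1\}^T$ list its existential choices. The Cook–Levin construction [5] gives a CNF formula $\varphi_{m,y}$ that is satisfiable iff some universal choices after $y$ lead to rejection. Hence
$$m\in S\iff \varphi_{m,y}\text{ is unsatisfiable for some }y.$$
The code $\langle\varphi_{m,y}\rangle$ is computable in time $O(T^e)$, for an integer $e$ that does not depend on the machine. We put $\varepsilon=1/(4e)$, so this time is $O(m^{1/4})$.

Define a deterministic multitape machine $U$ whose tapes have $p$ cells and recognizable ends. Its inputs are a word $w$ of length $p$, a number $H$ in binary, an offset $s\in\{0,\dots,p-1\}$ given by a marked cell, and a bit string $y$. It computes
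$$m=(H+2)p+s+6.$$
It accepts iff $|y|=T$ and $w$ is $\mathsf B\langle\varphi_{m,y}\rangle$ followed by blanks. If it runs out of space, it rejects.

We choose $\Gamma$ and $R$ so that the valid tapes are those of the form
$$\mathsf A\mathsf d^{p-1}\;\;w\;\;C_1\cdots C_H\;\;\diamond^s\,\mathsf E$$
with the following properties.

- Each $C_i$ is a row of length $p$ whose first cell is flagged. Its tracks hold a configuration of $U$, a binary counter, and one marked cell.
- $C_1$ is an initial configuration. Its inputs are the row $w$ above it, the counter value, the marked cell, and an arbitrary $y$.
- $C_{i+1}$ follows from $C_i$ by one step of $U$, where halting configurations repeat. The counter decreases by one without wrapping around, and the mark stays in place.
- $C_H$ is accepting and its counter is $1$.
- The tail $\diamond^s\mathsf E$ ends directly below the marked cell of $C_H$.

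A finite automaton reading the pairs $(v_t,v_{t+p})$ can check these conditions. It treats $\mathsf A$, $\mathsf B$ and the flagged cells as row starts. It requires row starts to lie exactly below row starts until the tail begins, and requires the tail to begin below one. It therefore reads each row in parallel with the next. Copying a track, decrementing a counter and performing one step of $U$ are all regular relations between rows read in parallel.

A valid tape has length $(H+2)p+s+1$, and $U$ receives the true values of $p$, $H$ and $s$. So a valid tape of length $m-5$ has a formula $\varphi_{m,y}$ whose code fits in one row. This proves (1) and (2).

For (3), choose $y$ with $\varphi_{m,y}$ unsatisfiable. Put $p=\lceil m^{1/3}\rceil$, and determine $H$ and $s$ by dividing $m-6$ by $p$. Then $H=\Theta(m^{2/3})$, whereas $U$ needs $O(p\log p)$ steps and $O(m^{1/4})$ work cells. Beyond a computable threshold $m^*$, its inputs and its run fit in $H$ rows of length $p$, which gives the certificate. ∎

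## 4 Game Framework

Fix a regular language $R$ with property (1) of Lemma 3.3. We construct a two-agent game $G_R$ that has an $m$-bounded $\{0\}$-NE iff there is an $R$-certificate of length $m-5$.

### 4.1 Actions and Goals

Let $X=\{\mathsf 0,\mathsf 1,\mathsf r,\downarrow,\uparrow\}$ be a set of five *moves*. The action sets are
$$\Sigma_0\supseteq\Theta\cup\{\mathsf f_1,\dots,\mathsf f_5\},\qquad \Sigma_1\supseteq\Theta\cup X\cup\{\mathsf z_1,\dots,\mathsf z_6\}.$$
Additional actions do not affect the proofs in this section. We write $[a]$ for the letter $(a,a)$ and extend this notation to words. Let $\Theta'=\Theta\setminus\{\mathsf E\}$ and $D=\{[a]:a\in\Theta'\}$.

The goal of agent 0 consists of the words made of the following four parts, in order.

1. **Declaration.** A word $[v]$, where $v$ is a tape.
2. **Laps.** For $x=\mathsf 0,\mathsf 1,\mathsf r$ in turn, agent 0 plays a word in $\mathsf A\,\Theta'^*\,\mathsf E$ while agent 1 plays $x$ throughout.
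3. **Zigzag.** A word $(a_1,\downarrow)(b_1,\uparrow)\cdots(a_j,\downarrow)(b_j,\uparrow)$ with $(a_1,b_1)\cdots(a_j,b_j)\in R$. We require that $a_1=\mathsf A$ and $b_1=\mathsf B$, that no $b_i$ is $\mathsf A$ or $\mathsf d$, and that $\mathsf E$ occurs exactly once, as $b_j$.
4. **Finale.** Agent 0 plays $\mathsf f_1,\dots,\mathsf f_5$ while agent 1 plays moves.

Intuitively, each lap should repeat $v$, and the zigzag should read two consecutive rows of $v$ at a time. The DFA checks neither of these relations. They will be enforced by the threat of a deviation.

Let $P_j$ be the set of words of length $j$ in which agent 1 plays $\mathsf z_1,\dots,\mathsf z_j$ and agent 0 plays anything. The goal of agent 1 is the union of the following *tests*.

| Test | Language |
|---|---|
| Length | $D^*\,[\mathsf E]\;P_6$ |
| Move $x\in\{\mathsf 0,\mathsf 1,\mathsf r\}$ | $D^*\,(\Theta'\times\{x\})\,D^*\,[\mathsf E]\;P_6$ |
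| Move $\downarrow$ | $D^*\,(\Theta'\times\{\downarrow\})\,D^*\,[\mathsf E]\,[\mathsf A]\,[\mathsf d]^*\,[\mathsf B]\;P_4$ |
| Move $\uparrow$ | $(\mathsf A,\downarrow)\,D^*\,(\Theta'\times\{\uparrow\})\,D^*\,[\mathsf E]\;P_5$ |
| Assignment | $[\mathsf A]\,(\{\mathsf d\}\times\{\mathsf 0,\mathsf 1\})^*\,[\mathsf B]\,D^*\,[\mathsf E]\;\mathit{Sat}\;P_4$ |

A word belongs to $\mathit{Sat}$ if it meets three conditions.

1. Agent 0 plays a word in $\Theta'^*\mathsf E$.
2. Agent 1 plays $\mathsf 0$ or $\mathsf 1$ whenever agent 0 plays $\mathsf c$ or a sign, and plays $\mathsf r$ otherwise.
3. Every clause contains one of the letters $(+,\mathsf 1)$, $(\oplus,\mathsf 1)$, $(-,\mathsf 0)$, $(\ominus,\mathsf 0)$. Here a clause ends at a circled sign, and starts after the previous circled sign or at the start of the word.

Both goals are regular. Every word in the length test or a move test is rigid for agent 1, because its actions from $\Theta$ occur only in letters $[a]$ and each of its other actions occurs at most once.

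### 4.2 The Cost of a Move Test

Let $v$ be a tape of length $L$ and width $p$. We say that a controller $M_0$ of agent 0 *stores* $v$ if the following hold.

1. Its states with actions in $\Theta$ are the *positions* $1,\dots,L$. Position $t$ plays $v_t$, and position $1$ is initial.
2. The letter $[v_t]$ leads from $t$ to $t+1$ for $t<L$, and $[\mathsf E]$ leads from $L$ to $1$.
3. The letter $(\mathsf A,\downarrow)$ leads from $1$ to $p+1$.

Write $J_x(t)$ for the state reached from position $t$ on the letter $(v_t,x)$. The intended displacements of the moves are
$$\Delta_{\mathsf 0}=\Delta_{\mathsf 1}=\Delta_{\mathsf r}=1,\qquad \Delta_\downarrow=p,\qquad\Delta_\uparrow=1-p.$$
Call a pair $(x,t)$ *testable* if $t<L$, the state $J_x(t)$ is a position, and, when $x$ is $\uparrow$, also $t>p$.

**Lemma 4.1.** *Let $M_0$ store $v$ and let $m=L+5$. Agent 1 can pass a move test against $M_0$ with at most $m$ states iff $J_x(t)>t+\Delta_x$ for some testable pair $(x,t)$.*

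*Proof.* The words of the test for $x$ that can arise against $M_0$ correspond exactly to the testable pairs $(x,t)$. Such a word follows $v$ to position $t$, jumps to $t'=J_x(t)$, and follows $v$ to position $L$. Starting from position 1, this takes $L+1-(t'-t)$ letters.

The tests for $\mathsf 0,\mathsf 1,\mathsf r$ add $6$ letters. The test for $\downarrow$ adds $(p+1)+4$ letters. The test for $\uparrow$ replaces the first $p$ letters by one and adds $5$. In all cases the total length is
$$m+1+\Delta_x-(t'-t).$$
A chain produces the word with this many states. By Lemma 2.4, no controller produces it with fewer. ∎

### 4.3 From Equilibria to Certificates

Call a controller $M_0$ of agent 0 *$m$-secure* if it has at most $m$ states, some action sequence of agent 1 makes agent 0 win, and no controller of agent 1 with at most $m$ states wins against it. In an $m$-bounded $\{0\}$-NE, the controller of agent 0 is $m$-secure.

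**Lemma 4.2.** *If $G_R$ has an $m$-secure controller, then there is an $R$-certificate of length $m-5$.*

*Proof.* Let $M_0$ be $m$-secure, and fix a trace of $M_0$ on which agent 0 wins. Let $v$ be the declared tape, with length $L$, width $p$ and formula $\varphi$.

*Step 1: $m=L+5$ and $M_0$ stores $v$.* The word $[v]$ is rigid for agent 0, so the declaration uses $L$ states. The finale uses five more, so $m\ge L+5$. If $m\ge L+6$, then the chain for $v\,\mathsf z_1\cdots\mathsf z_6$ passes the length test. Hence $m=L+5$.

It follows that the states visited in the declaration are the only ones with actions in $\Theta$. We name them $1,\dots,L$ in order. In particular, $1$, $p+1$ and $L$ are the only states that play $\mathsf A$, $\mathsf B$ and $\mathsf E$. The start of the first lap shows that $[\mathsf E]$ leads from $L$ to $1$. The start of the zigzag shows that $(\mathsf A,\downarrow)$ leads from $1$ to $p+1$. So $M_0$ stores $v$, and Lemma 4.1 gives
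$$J_x(t)\le t+\Delta_x\quad\text{for every testable pair }(x,t).\tag{$*$}$$

The next two steps use a simple observation. A sequence of distinct positive integers that starts at $1$ and never rises by more than $1$ must be $1,2,3,\dots$.

*Step 2: the moves $\mathsf 0,\mathsf 1,\mathsf r$ advance by one position.* In the lap for $x$, the controller visits the positions $1,J_x(1),J_x(J_x(1)),\dots$ until it first reaches $L$. These positions are distinct, since after a repetition the lap would cycle without reaching $L$. By $(*)$ and the observation, $J_x(t)=t+1$ for all $t<L$.

*Step 3: $v$ is $R$-valid.* Let $s_i$ and $s_i'$ be the positions at which $a_i$ and $b_i$ are played in the zigzag. Then $s_1=1$ and $s'_j=L$, and no other position of the zigzag is $L$. Every $s_i'$ exceeds $p$, because $b_i\notin\{\mathsf A,\mathsf d\}$. By $(*)$,
$$s_i'\le s_i+p\quad(i\le j),\qquad s_{i+1}\le s_i'+1-p\quad(i<j).$$
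Thus $s_{i+1}\le s_i+1$. The $s_i$ are distinct, again because a repetition would produce a cycle that avoids $L$. Hence $s_i=i$, and the two inequalities force $s_i'=i+p$ for $i<j$.

Since $b_1=\mathsf B$, we have $j\ge2$. Then $j-1+p=s'_{j-1}<L=s_j'\le j+p$, so $s_j'=j+p=L$. Therefore $(a_i,b_i)=(v_i,v_{i+p})$ for $i=1,\dots,L-p$, and $v$ is $R$-valid.

*Step 4: $\varphi$ is unsatisfiable.* By validity, $\varphi$ uses only $x_1,\dots,x_{p-1}$. Suppose that the bits $\beta_1,\dots,\beta_{p-1}$ satisfy it. We build a controller for agent 1.

1. It has states $1,\dots,L$ and starts in state $1$. State $i+1$ plays $\beta_i$ for $1\le i<p$, and every other state $t$ plays $v_t$.
2. It has one *reset* state, which plays $\mathsf r$, and a chain for $\mathsf z_1,\dots,\mathsf z_4$.
3. A state that plays a bit goes to the reset state when agent 0 plays a sign. Apart from this, state $t<L$ goes to $t+1$, and state $L$ goes to the reset state.
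4. The reset state goes to state $2$ when agent 0 plays $\mathsf q$, goes to the chain when agent 0 plays $\mathsf E$, and otherwise stays.

This controller has $L+5=m$ states. By Steps 1 and 2, $M_0$ plays $v$ twice against it. In the first pass, agent 1 plays $\beta$ along $\mathsf d^{p-1}$ and matches the rest of $v$. In the second pass, it is in the reset state at each $\mathsf q$, so it plays $\beta_i$ at the sign of every literal on $x_i$. The second pass is therefore in $\mathit{Sat}$, and agent 1 passes the assignment test. This contradicts security. ∎

### 4.4 From Certificates to Equilibria

**Lemma 4.3.** *If there is an $R$-certificate of length $m-5$, then $G_R$ has an $m$-bounded $\{0\}$-NE.*

*Proof.* Let $v$ be the certificate, with length $L=m-5$, width $p$ and formula $\varphi$. The controller $M_0$ has the positions $1,\dots,L$ and a chain for $\mathsf f_1,\dots,\mathsf f_5$. It starts at position $1$, and its transitions out of positions are as follows.

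1. For $t<L$, the letter $[v_t]$ leads to $t+1$.
2. For $t<L$ and $x\in X$, the letter $(v_t,x)$ leads to $t+\Delta_x$ whenever this is a position.
3. The letter $(\mathsf E,\uparrow)$ leads from $L$ to the chain.
4. All other transitions lead to position $1$.

The controller $M_1$ first plays $v$, using $L$ states. It then uses one state for each lap, which it leaves when it sees $\mathsf E$. Its last two states alternate $\downarrow$ and $\uparrow$ forever.

Both controllers have $m$ states. They produce the declaration, three laps over $v$, the zigzag through positions $1,1+p,2,2+p,\dots,L$, and the finale. Agent 0 wins because $v$ is valid. Agent 1 loses because it never plays $\mathsf z_1$.

Now let $M$ be any controller of agent 1 with at most $m$ states. The only words of the length test that can arise lie in $[v]P_6$. They are rigid and have length $m+1$, so $M$ cannot produce them. The controller $M_0$ stores $v$ and satisfies $(*)$, so by Lemma 4.1, $M$ passes no move test.

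Suppose that $M$ passes the assignment test. Then $M_0$ plays $v$ twice. The first $L$ letters are rigid for agent 1, so $M$ has $L$ states with actions in $\Theta\cup\{\mathsf 0,\mathsf 1\}$. It has four more for $\mathsf z_1,\dots,\mathsf z_4$. This leaves exactly one state that plays $\mathsf r$, and $M$ is in that state at every $\mathsf q$ of the second pass.

Consequently, the bit that $M$ plays after agent 0 has played $\mathsf q\mathsf c^{i-1}$ in the second pass depends only on $i$. These bits form one assignment to the variables of $\varphi$. By the definition of $\mathit{Sat}$, it satisfies every clause. This is impossible, since $v$ is a certificate. ∎

**Corollary 4.4.** *We have $m\in\mathrm{Spec}_{\{0\}}(G_R)$ iff there is an $R$-certificate of length $m-5$.*

## 5 Spectra and Complexity

### 5.1 Upper Bounds

We first record what the analysis of [14] says about spectra. Let $\mathit{Win}_j$ be the set of states of $A^j$ from which the other agents can keep $A^j$ out of its accepting states forever. As in every safety game, they can do so with a strategy that depends only on the current state.

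Call a letter *safe* at a tuple of DFA states if, for each $j\notin W$, every letter that differs from it at most in component $j$ takes $A^j$ into $\mathit{Win}_j$. The criterion of [14, Section 4] says that a $W$-NE exists iff some trace of safe letters satisfies all goals in $W$.

**Proposition 5.1.** *If $G$ has a $W$-NE, then it has one made of controllers with at most $n^k+kn$ states. In particular, $\mathrm{Spec}_W(G)$ contains every $m\ge n^k+kn$.*

*Proof.* Make all accepting states absorbing, and follow the trace given by the criterion through the product of the goals. Remove the cycles that occur before all goals in $W$ are satisfied. Then continue until a product state repeats. This gives a lasso of safe letters with at most $n^k$ states.

Each controller follows the lasso. If an agent $j\notin W$ deviates alone, the controller switches to tracking $A^j$ and plays its part of the safety strategy. This takes at most $kn$ further states. ∎

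**Theorem 5.2.** *For every fixed game $G$, the sets $\mathrm{Spec}_W(G)$ and $\mathrm{Spec}(G)$ are $\exists\forall$-decidable in time $m^{O(1)}$. When $G$ is part of the input and $m$ is in binary, both membership problems are in $\mathrm{NEXP}^{\mathrm{NP}}$.*

*Proof.* Guess the $k$ controllers and determine the winners. Then universally choose a losing agent and a new controller for it, and check that it still loses. Each controller is described by $O(m|\Sigma|\log(m+1))$ bits. Whether an agent wins is settled within $nm^k$ rounds, after which the joint state of the controllers and its DFA has repeated. ∎

### 5.2 Lower Bounds

From now on, $\varepsilon$ is the constant of Lemma 3.3.

**Theorem 5.3.** *Let $S$ be $\exists\forall$-decidable in time $O(m^\varepsilon)$. There is a two-agent game $G$ with DFA goals that has no $W$-NE for any $W$ and satisfies*
$$\mathrm{Spec}(G)=\mathrm{Spec}_{\{0\}}(G)=S.$$
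*The game is computable from the machine for $S$ and its time bound.*

*Proof.* Take $R$ and $m^*$ from Lemma 3.3. We obtain $G$ by adding two kinds of words to the goals of $G_R$.

1. **Short words.** For each $j\in S$ with $j<m^*$, let $w_j$ be a sequence of $j$ distinct fresh actions available to both agents. If the trace begins with $[w_j]$, then agent 1 wins if it next plays $\mathsf z_1$, and agent 0 wins otherwise.
2. **Guesses.** Agent 0 gets two fresh actions, meaning "agent 1 opens with $\mathsf A$" and "agent 1 does not open with $\mathsf A$". If agent 0 opens with one of them, it wins if the guess is right, and agent 1 wins otherwise.

No trace satisfies both goals. Indeed, the first action of agent 0 determines which kind of word can apply, and the claim is clear for the added words. In $G_R$, a goal word of agent 0 contains $\mathsf f_1$ and no $\mathsf z_1$. A test word contains $\mathsf z_1$ and has no $\mathsf f_1$ in an earlier round. So neither is a prefix of the other.

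($\rightarrow$) Consider an $m$-bounded $W$-NE. Agent 0 can always win with one state by guessing, so $W=\{0\}$. It does not win by a guess in the equilibrium, since agent 1 could then win with one state.

If agent 0 wins by the short word for $j$, it plays $j$ different actions, so $m\ge j$. If $m>j$, agent 1 could win with the chain for $w_j\mathsf z_1$. Hence $m=j\in S$. Otherwise the controller of agent 0 is $m$-secure in $G_R$, and Lemmas 4.2 and 3.3 give $m\in S$.

($\leftarrow$) Let $m\in S$. If $m\ge m^*$, use the profile given by Lemmas 3.3 and 4.3. Agent 0 opens with $\mathsf A$, so the added words give agent 1 no new way to win. If $m<m^*$, let both agents use the chain for $w_m$. Agent 0 wins, and agent 1 would need $m+1$ different actions to win.

Finally, agent 0 would win and agent 1 would lose in any unrestricted equilibrium. Agent 1 could then win by defeating the guess, by playing $\mathsf z_1$ after the short word, or by the length test. So no such equilibrium exists. ∎

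Taking $S$ to be all positive integers gives a game that has an equilibrium for every memory bound and none without a bound. The primes are a spectrum, and so are the twin primes. More generally, Theorems 5.2 and 5.3 match up to rescaling.

**Corollary 5.4.** *A set $S$ of positive integers is $\exists\forall$-decidable in time $m^{O(1)}$ iff, for some integer $j\ge1$, the set $\{m^j:m\in S\}$ is the memory spectrum of a game with DFA goals. Two agents suffice.*

*Proof.* ($\rightarrow$) Suppose that $S$ takes time $O(m^a)$, and choose an integer $j\ge\max(1,a/\varepsilon)$. On input $M$, check that $M$ is a $j$-th power and run the machine on its root. This takes time $O(M^\varepsilon)$, so Theorem 5.3 applies.

($\leftarrow$) Apply Theorem 5.2 to the bound $m^j$. ∎

**Corollary 5.5.** *There is a fixed two-agent game $G$ for which deciding $m\in\mathrm{Spec}(G)$, with $m$ in binary, is $\mathrm{NEXP}^{\mathrm{NP}}$-complete.*

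*Proof.* Membership is Theorem 5.2. By polynomial padding, some $\mathrm{NEXP}^{\mathrm{NP}}$-complete language $K\subseteq\{0,1\}^*$ is decided by an $\exists\forall$-machine in time $O(2^{\varepsilon\ell})$ on inputs of length $\ell$. Apply Theorem 5.3 to the set of numbers with binary expansion $1w$ for $w\in K$. ∎

**Corollary 5.6.** *Given a two-agent game $G$ with DFA goals, deciding whether $\mathrm{Spec}(G)$ is nonempty is $\Sigma^0_1$-complete. Deciding whether it contains every $m\ge1$ is $\Pi^0_1$-complete, whether it is infinite is $\Pi^0_2$-complete, and whether it contains all large $m$ is $\Sigma^0_2$-complete. The same holds for $\mathrm{Spec}_{\{0\}}(G)$.*

*Proof.* The upper bounds hold because membership in a spectrum is decidable. For hardness, take a Turing machine $V$ without input. Let $S_V$ contain $m$ iff $V$ prints a designated symbol at step $\lfloor\log_2m\rfloor+1$. Both $S_V$ and its complement are decidable in time linear in the length of $m$, so Theorem 5.3 effectively yields games with these spectra.

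The set $S_V$ is nonempty iff $V$ ever prints the symbol, which is a $\Sigma^0_1$-complete question. It is infinite iff $V$ prints the symbol infinitely often, which is $\Pi^0_2$-complete. The complement of $S_V$ gives the other two claims. ∎

### 5.3 Unequal Memory Bounds

We finally ask how much more memory the bad agent needs before the criterion of [14] becomes exact again. In a two-agent game, an *$(m,d)$-bounded $\{0\}$-NE* is defined as in Definition 2.3, except that the controller and the deviations of agent 1 are limited to $d$ states.

**Theorem 5.7.**

1. *Let $G$ be a two-agent game and let $d(m)/m\to\infty$. For all large $m$, $G$ has an $(m,d(m))$-bounded $\{0\}$-NE iff it has a $\{0\}$-NE.*
2. *Let $\rho\ge1$ be an integer and let $S$ be $\exists\forall$-decidable in time $O(m^\varepsilon)$. There is a two-agent game that, for all large $m$, has an $(m,\rho m)$-bounded $\{0\}$-NE iff $m\in S$.*

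*Proof.* (1) One direction is Proposition 5.1. For the other, suppose that some strategy wins against a controller $M_0$ with at most $m$ states. A shortest winning action sequence is a simple path in the product of $M_0$ and $A^1$. So a chain with at most $nm$ states also wins. Once $d(m)\ge nm$, every bounded $\{0\}$-NE is therefore a $\{0\}$-NE.

(2) Take $R$ from Lemma 3.3. We slow $G_R$ down by a factor of $\rho$. Agent 1 has actions $b^1,\dots,b^\rho$ for each former action $b$, and each letter $(a,b)$ is replaced by the *block*
$$h(a,b)=(a,b^1)\cdots(a,b^\rho).$$
The new goals are the images of the old goals under $h$. In addition, agent 1 wins if agent 0 *breaks a block*. This means that some complete blocks are followed by $(a,b^1)\cdots(a,b^{j-1})(a',b^j)$ with $a'\ne a$ and $2\le j\le\rho$.

A controller of agent 1 in $G_R$ can be slowed down by replacing each state with $\rho$ copies, which it visits in order before taking the original transition. By Lemma 3.3, it suffices to show that the new game has an $(m,\rho m)$-bounded $\{0\}$-NE iff there is an $R$-certificate of length $m-5$.

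($\rightarrow$) Let $M_0$ be the equilibrium controller of agent 0. Define a controller $\bar M_0$ for $G_R$ with the same states and actions. When agent 1 plays $b$, it moves to the state that $M_0$ reaches after agent 1 plays $b^1,\dots,b^\rho$. The equilibrium trace shows that some action sequence makes $\bar M_0$ win.

Suppose that a controller with at most $m$ states wins against $\bar M_0$. Its slowed version has at most $\rho m$ states. Against it, $M_0$ either breaks a block or produces the image of the original trace under $h$. Agent 1 wins in both cases, which contradicts the equilibrium. So $\bar M_0$ is $m$-secure, and Lemma 4.2 applies.

($\leftarrow$) Take the profile of Lemma 4.3 and slow $M_1$ down. Let $M_0$ stay in its state on $b^j$ for $j<\rho$ and treat $b^\rho$ as $b$. Then $M_0$ never breaks a block, agent 0 wins, and agent 1 loses.

A winning deviation must produce $h(w)$ for a test word $w$ that can arise against the original $M_0$. The map $h$ preserves rigidity for agent 1. Hence the length test and the move tests need at least $\rho(m+1)$ states.

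The assignment test needs $\rho L$ states for its first pass and $4\rho$ for its last four blocks. This leaves one state for each of $\mathsf r^1,\dots,\mathsf r^\rho$. As in Lemma 4.3, the unique state for $\mathsf r^1$ makes the bits played at the signs a single assignment, and this assignment would satisfy $\varphi$. So no deviation with at most $\rho m$ states wins. ∎

## 6 Concluding Remarks

Theorem 5.3 and Corollary 5.4 determine, up to polynomial rescaling, which sets are the memory spectra of games with DFA goals.

**Strategic reasoning and memory.** DFA goals were adopted in [14] to isolate the cost of strategic reasoning from that of temporal reasoning. Corollary 5.5 goes further, since the two agents and their goals are fixed and the memory bound is the only input. For one good and one bad agent, safety games and a lasso remain exact for large $m$ when the bad agent has superlinear memory. No constant factor suffices for all games.

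**Future work.** The equilibria constructed here are tuned to the exact bound: one extra state for agent 1 destroys those of Theorem 5.3. We do not know which sets occur if the planner knows the bad agent's memory only up to a constant factor. Our games also use action sets that depend on $S$, and we have not treated two actions per agent or randomized controllers. A characterization of spectra without rescaling would have to close the gap between time $m^\varepsilon$ and time $m^{O(1)}$.

## Notation Glossary

| Symbol | Meaning |
|---|---|
| $k,\ n,\ m$ | Number of agents, size of the largest goal DFA, memory bound |
| $\mathrm{Spec}(G)$ | Memory spectrum, named after the spectra of first-order sentences [8] |
| $\Theta,\ \Theta'$ | Tape alphabet, with and without $\mathsf E$ |
| $v,\ L,\ p,\ \varphi$ | A tape, its length, its width, its formula |
| $R,\ G_R$ | Regular condition on consecutive rows, and the game built from it |
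| $[a],\ D$ | The letter $(a,a)$, and the set of these letters with $a\in\Theta'$ |
| $P_j$ | Words in which agent 1 plays $\mathsf z_1,\dots,\mathsf z_j$ |
| $J_x(t),\ \Delta_x$ | Target of move $x$ at position $t$, and its intended displacement |
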